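# Decoding of Threshold Functions on the Integer Points of a Polytope with at Most $t$ Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A threshold function on the integer points of an $n$-dimensional polytope is to be recovered from questions about its values, and at most $t$ points may be classified wrongly. The polytope is given by $m\ge n+1$ inequalities with integer coefficients bounded by $\alpha$. For fixed $n\ge2$ and $\alpha\ge(m+t)^{c(n)}$, the worst-case number of questions is shown to be of order $m^{\lfloor n/2\rfloor}\log^{n-1}\alpha/\log(t+2)+\log\alpha$. The lower bound holds for randomized algorithms and comes from integer hulls with many disjoint long edges. The upper bound is attained in polynomial time. A corresponding result is obtained for threshold functions of $k$-valued logic.

## 1. INTRODUCTION

Suppose that the objects to be recognized are the integer points of a polytope $P\subset\mathbb R^n$, and that an unknown hyperplane splits them into two categories. We may choose any object and ask for its category. Shevchenko and Zolotykh [1] studied how many questions are needed to classify all the objects. In recognition, however, a rule that is wrong on a few objects is usually acceptable. This paper determines how much is gained by allowing $t$ wrong objects.

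Let $n$ be fixed, and let $P$ be given by $m$ inequalities with integer coefficients bounded by $\alpha$. The algorithm of [1] makes no errors and asks $O(m^{\lfloor n/2\rfloor}\log^n\alpha)$ questions. An exact algorithm must be prepared to examine every vertex of the integer hull of $P$. There may be $\Omega(\log^{n-1}\alpha)$ vertices for bounded $m$ [2, 3], and $\Omega(m^{\lfloor n/2\rfloor}\log^{n-1}\alpha)$ in general [4]. See [5] for the resulting lower bounds and [6] for general upper bounds in terms of teaching sets. For the cube $\{0,\dots,k-1\}^n$, the teaching dimension is $\Theta(\log^{n-2}k)$ [7]. Far fewer questions suffice if they may be asked anywhere in $\mathbb R^n$ [8], but here they are confined to the objects.

These lower bounds rest on functions that differ at a single point, so they do not apply once an error is allowed. We prove that, for fixed $n\ge2$, $m\ge n+1$ and $\alpha\ge(m+t)^{c(n)}$, the number of questions needed to decode with at most $t$ errors is

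$$\Theta\left(\frac{m^{\lfloor n/2\rfloor}\log^{n-1}\alpha}{\log(t+2)}+\log\alpha\right).\tag{1}$$

The lower bound is Theorem 1, and the upper bound, valid for all values of the parameters, is Theorem 2. The case $t=0$ is included and is used in an induction, but our subject is the dependence on $t$. The main term falls by just one factor $\log(t+2)$, whatever the dimension. In this range, even $\alpha^\delta$ errors, for a small fixed $\delta>0$, leave $m^{\lfloor n/2\rfloor}\log^{n-2}\alpha$ questions necessary. For the cube with fixed $n\ge3$ and $k\ge(t+2)^{c(n)}$, the answer is $\Theta(\log^{n-2}k/\log(t+2)+\log k)$ (Theorem 3).

Behind (1) is a geometric statement. In the same range, the first term of (1) is the order of the largest possible number of pairwise disjoint edges of the integer hull that each contain more than $t$ integer points.

Bárány, Howe and Lovász [3] produce many vertices by applying the units of a fixed number field to one vertex. A fixed field gives edges of bounded length, so we fit the field to a prescribed cone while keeping its units small. The polynomials used for this go back to Cassels [9] (see also [10]). The idea of making their units congruent to rational integers, in order to approximate an arbitrary lattice, is due to Solan and Yifrach [11]. Lemma 2 is an elementary version of it with the polynomial bounds needed here. The algorithm uses the logarithmic cells of [12–14] and the centroid hypotheses of [1, 15].

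## 2. DEFINITIONS AND NOTATION

The polytope $P$ is given by at most $m$ inequalities whose coefficients and right-hand sides are integers of absolute value at most $\alpha$, where $\alpha\ge2$. Put $M(P)=P\cap\mathbb Z^n$; its convex hull is the *integer hull*. A *cap* is a set of the form $\{x\in M(P):ax\le a_0\}$. A function $f:M(P)\to\{0,1\}$ is a *threshold function* if its zeros form a cap. The set of these functions is $F(P)$.

A *$t$-decoding* algorithm knows $P$, asks for values of an unknown $f\in F(P)$ at points of $M(P)$, and outputs a function that differs from $f$ at no more than $t$ points. A randomized algorithm must succeed with probability at least $2/3$ for every $f$. Questions are counted in the worst case.

A *$t$-net* is a subset of $M(P)$ that meets every cap with more than $t$ points. A *face* of a set $K\subseteq\mathbb Z^d$ is a nonempty set consisting of all minimizers of some linear function on $K$. If $X$ is a face of $K$ and $X\subseteq K'\subseteq K$, then $X$ is a face of $K'$. The *lattice width* of a bounded set $X$ is

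$$w(X)=\inf_{\ell\in\mathbb Z^n\setminus\{0\}}\ \sup_{x,y\in X}\ell(x-y).$$

Logarithms are binary, and $L=\log\alpha$. All constants depend only on the dimension. A rational number is *short* if its numerator and denominator are at most $\alpha^{O(1)}$ in absolute value. We use the following known facts.

**(A)** The points of $M(P)$ are short, and the zeros of each $f\in F(P)$ are defined by an inequality with short integer coefficients [1, Lemmas 1, 2].

**(B)** A full-dimensional $P$ has a triangulation into $O(m^{\lfloor n/2\rfloor})$ simplexes whose vertices are vertices of $P$ (see [7, Section 3]).

**(C)** There is an integer $\omega=\omega(n)$ such that every convex body of lattice width at least $\omega$ contains an integer point (the flatness theorem, see [16]).

**(D)** A half-space that does not contain the centroid of a convex body in its interior contains at most a fraction $1-1/e$ of its volume (see [1, Lemma 5]).

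**(E)** In fixed dimension, integer programming takes polynomial time [17]. So does finding the lattice width, the vertices of the integer hull, the triangulation in (B), and the centroid [1, Section 4].

## 3. AUXILIARY RESULTS

For a matrix $A$, let $\|A\|$ be its largest absolute row sum. For a nonsingular real $d\times d$ matrix put $K(A)=\{x\in\mathbb Z^d:Ax>0\}$, where the inequality is coordinatewise.

A *pattern of height $h\ge2$* consists of a matrix $A$ with $\|A\|,\|A^{-1}\|\le h$ and pairwise disjoint faces $X_1,\dots,X_N$ of $K(A)$, such that $Ax\in[1/h,h]^d$ for every point $x$ of these faces. Our aim is to show that every pattern can be repeated $r^{d-1}$ times at height $h^{O(r)}$.

**Lemma 1.** Let $(A;X_1,\dots,X_N)$ be a pattern of height $h$, and let $\rho=1/(4dh^3)$.

(a) There is a matrix $A_*$ such that $(A';X_1,\dots,X_N)$ is a pattern of height $2h$ whenever $\|A'-A_*\|\le\rho$.

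(b) There is an integer matrix $A'$, with $\mathbb Z^d/A'\mathbb Z^d$ cyclic, such that $(A';X_1,\dots,X_N)$ is a pattern of height $h^{O(1)}$.

*Proof.* (a) Put $A_*=(I-\rho hJ)A$, where all entries of $J$ are $1$. If $\|A'-A_*\|\le\rho$, then $A'=(I-E)A$ with all entries of $E$ in $[0,2\rho h]$. Thus $\|E\|\le1/(2h^2)$, and $(I-E)^{-1}=I+E+E^2+\cdots$ is entrywise at least $I$. It follows that $K(A')\subseteq K(A)$ and $\|A'\|,\|A'^{-1}\|\le2h$. For $x\in X_j$ we have $A'x=Ax-EAx\in[1/(2h),h]^d$. Hence $X_j\subseteq K(A')$, and $X_j$ remains a face.

(b) We use a device of Paz and Schnorr [18]. Put $\lambda=\lceil d/\rho\rceil$ and round $\lambda A_*$ to an integer matrix $B$, so that $\|B/\lambda-A_*\|\le\rho/2$. Write $B=TU$, where $T$ is the lower triangular Hermite form and $U$ is unimodular. Both have entries at most $h^{O(1)}$. Let $Z$ have ones just above the diagonal and zeros elsewhere, and put

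$$\lambda'=2\|U\|,\qquad A'=(\lambda'T+Z)U.$$

Then $\|A'/(\lambda\lambda')-A_*\|\le\rho$, so $A'$ gives a pattern of height $h^{O(1)}$ by (a). The matrix $\lambda'T+Z$ has a minor of order $d-1$ equal to $1$, so the quotient group is cyclic. ∎

**Lemma 2.** For $d\ge2$ there is a constant $c_0$ with the following property. Let $h\ge2$, $\|A\|,\|A^{-1}\|\le h$, and let $H\ge h^{c_0}$ be an integer. Then there are a matrix $A'$ with $\|A'-A\|\le1/h$, unimodular matrices $U_1,\dots,U_{d-1}$, and positive diagonal matrices $\Lambda_j$ such that $A'U_j=\Lambda_jA'$ and

$$\log(\Lambda_j)_{ii}=\begin{cases}2\log H+O(1),&i\ne j,\\-2(d-1)\log H+O(1),&i=j.\end{cases}\tag{2}$$

*Proof.* Fix a prime $p\equiv1\pmod d$. Let $c_1$ bound the norms of $G$ and $G^{-1}$ for all products $G$ of two unitriangular matrices with entries in $[-1,1]$. Put $g=c_1h$.

*Step 1.* There is a positive integer $l=O(\log g)$, depending only on $g$ and $d$, with this property. If $\|Z\|,\|Z^{-1}\|\le g$, then there are $\lambda>0$ and a matrix $Q$ such that

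$$\|\lambda Q-Z\|\le1/g,\qquad p^lQ\ \text{and}\ p^lQ^{-1}\ \text{are integer matrices}.\tag{3}$$

Indeed, take $\lambda=|\det Z|^{1/d}$. Up to signed permutations of rows and columns, Gaussian elimination with complete pivoting factors $Z/\lambda$ into two unitriangular matrices with entries in $[-1,1]$ and a positive diagonal matrix of determinant $1$ between them. The diagonal entries lie between $g^{-O(1)}$ and $g^{O(1)}$. The identity

$$\begin{pmatrix}a&0\\0&1/a\end{pmatrix}=\begin{pmatrix}1&0\\-1/a&1\end{pmatrix}\begin{pmatrix}1&a-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&1/a-1\\0&1\end{pmatrix}$$

now shows that, up to these permutations, $Z/\lambda$ is a product of $O(1)$ elementary matrices with entries at most $g^{O(1)}$. Rounding their off-diagonal entries to multiples of $p^{-l'}$, with a sufficiently large $l'=O(\log g)$, gives (3).

*Step 2.* Put $D=p^{2l}$, and choose $c_0$ so that $H\ge10D^d$. By Hensel's lemma, $y^d-1$ splits into linear factors modulo $D^d$. Hence there are integers $b_i\in[iH,iH+D^d)$ such that

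$$\chi(y):=\prod_{i=1}^d(y-b_i)+1\equiv y^d\pmod{D^d}.$$

The polynomial $\chi$ changes sign on each interval $[b_i-1,b_i+1]$, so it has a root $y_i$ there. The numbers $\theta_i=y_i/D$ differ pairwise by at least $1$. They are the roots of $D^{-d}\chi(Dy)$, which is monic and has integer coefficients.

*Step 3.* Put $\xi_j(y)=\prod_{i<j}(y-\theta_i)$ for $1\le j\le d$. There are monic integer polynomials

$$\pi_j=\xi_j+\sum_{i<j}\mu_{ij}\xi_i,\qquad|\mu_{ij}|\le1/2.$$

To obtain $\pi_j$, subtract from $y^{j-1}$ suitable integer multiples of $\pi_{j-1},\dots,\pi_1$ in turn. The matrix with entries $\xi_j(\theta_i)/\xi_i(\theta_i)$ is lower unitriangular, and its entries lie in $[-1,1]$. Therefore the matrix $G$ with entries $\pi_j(\theta_i)/\xi_i(\theta_i)$ satisfies $\|G\|,\|G^{-1}\|\le c_1$.

The $\pi_j$ form a basis of $\mathbb Z[y]$ modulo $D^{-d}\chi(Dy)$. Let $B$ be the integer matrix of multiplication by $y$ in this basis. Then $GB=\operatorname{diag}(\theta_i)\,G$.

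*Step 4.* Apply (3) to $Z=G^{-1}A$, and put $A'=\lambda GQ$ and $V=DQ^{-1}BQ$. Then $\|A'-A\|\le c_1/g=1/h$, the matrix $V$ is integer, and $A'V=\operatorname{diag}(y_i)A'$. Since $\det(V-b_jI)=\pm\chi(b_j)=\pm1$, the matrices $U_j=(V-b_jI)^2$ are unimodular, and $(\Lambda_j)_{ii}=(y_i-b_j)^2$. For $i\ne j$ we have $H/4\le|y_i-b_j|\le2dH$. Together with $\det\Lambda_j=1$, this gives (2). ∎

**Lemma 3.** Given a pattern of height $h$ with $N$ faces in dimension $d\ge1$, and an integer $r\ge1$, there is a pattern of height $h^{O(r)}$ with $r^{d-1}N$ faces, each a unimodular image of an original face. Its matrix $A'$ is integer, and $\mathbb Z^d/A'\mathbb Z^d$ is cyclic.

*Proof.* By Lemma 1(b), it suffices to find a real matrix, and we may assume $d\ge2$. Apply Lemma 2 to $A_*$, with $1/\rho$ in place of $h$ and with $H=\lceil h^c\rceil$ for a large constant $c$. By Lemma 1(a), the resulting matrix $A'$ and the original faces form a pattern of height $2h$.

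For $s\in\mathbb Z^{d-1}$ put $U^s=\prod U_j^{s_j}$ and $\Lambda^s=\prod\Lambda_j^{s_j}$. As $A'U^s=\Lambda^sA'$, the map $U^s$ permutes $K(A')$ and its faces. Let $s\ne0$, and choose $j$ with $|s_j|$ largest. By (2),

$$\left|\log(\Lambda^s)_{dd}-\log(\Lambda^s)_{jj}\right|\ge|s_j|\,(2d\log H-O(1))>4\log(2h).$$

So $\Lambda^s$ has a diagonal entry outside $[(2h)^{-2},(2h)^2]$, and it maps the box $[1/(2h),2h]^d$ to a disjoint box. Hence the faces $U^sX_i$, with $s\in\{0,\dots,r-1\}^{d-1}$, are pairwise disjoint. By (2), they form with $A'$ a pattern of height $h^{O(r)}$. ∎

**Lemma 4.** For $d\ge2$ there is a constant $c_2$ with the following property. For all integers $q\ge2$ and $h\ge q^{c_2}$ there is a pattern of height $h$ with $\Omega(\log^{d-1}h/\log q)$ faces, each consisting of at least $q$ collinear points. Its matrix $A$ is integer, and $\mathbb Z^d/A\mathbb Z^d$ is cyclic.

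*Proof.* In dimension $d-1$, the identity matrix and the face $\{(1,\dots,1)\}$ form a pattern of height $2$. Apply Lemma 3 with $r=\lceil\log q\rceil$. We obtain a pattern of height $q^{O(1)}$ with an integer matrix $B$ and at least $\log^{d-2}q$ one-point faces.

Let $\beta_1,\dots,\beta_{d-1}$ be the rows of $B$. Consider the points $(x,y)\in\mathbb Z^{d-1}\times\mathbb Z$ that satisfy the $d$ inequalities

$$y>0,\qquad(q+1)\beta_1x-y>0,\qquad\beta_ix>0\quad(2\le i\le d-1).$$

This set projects onto $K(B)$, and every fibre has at least $q$ points. The fibres over the one-point faces are disjoint faces, so they give a pattern of height $q^{O(1)}$ in dimension $d$. Apply Lemma 3 again, with $r=\lfloor\log h/(c_2\log q)\rfloor$ and $c_2$ large. The height is then at most $h$, and the number of faces is at least

$$r^{d-1}\log^{d-2}q=\Omega(\log^{d-1}h/\log q).\qquad∎$$

## 4. THE LOWER BOUND

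**Lemma 5.** Let $f_0,\dots,f_N\in F(P)$. Suppose that the sets $X_j=\{x:f_j(x)\ne f_0(x)\}$, $1\le j\le N$, are pairwise disjoint and have more than $2t$ points each. Then every randomized $t$-decoding algorithm needs at least $N/3$ questions.

*Proof.* Run the algorithm on $f_0$ and on $f_j$ with the same random choices. With probability at least $1/3$ both runs succeed. Their outputs then differ, so the run on $f_0$ has asked about a point of $X_j$. Summing over $j$ bounds the expected number of questions on $f_0$. ∎

We now place one pattern at $\Omega(m^{\lfloor n/2\rfloor})$ corners of a single polytope. Let $n\ge2$, $m\ge n+1$ and $\alpha\ge(m+t)^c$. Put $h=\lfloor\alpha^\gamma\rfloor$, where $\gamma>0$ is a small constant and $c$ is large in terms of $\gamma$. Take the pattern $(A;X_1,\dots,X_N)$ of Lemma 4 with $d=n$ and $q=2t+2$. Put

$$D=|\det A|\le h^n,\qquad R=2hD,\qquad\mu=\lfloor(m-1)/n\rfloor.$$

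For $z\in\mathbb R^2$ and integers $i\ge0$ define

$$\sigma_i(z)=iz_1-(i-1)z_2+R\,\frac{i(i-1)}2,\qquad\varphi_i(z)=(\sigma_{i+1}(z),\sigma_i(z)).$$

The map $\varphi_0$ is the identity. Each $\varphi_i$ has determinant $1$ and is an affine bijection of $\mathbb Z^2$. If $D$ divides $i$, then $\varphi_i(z)\equiv z\pmod D$ for all $z\in\mathbb Z^2$. Also,

$$\sigma_{l+1}(z)-\sigma_l(z)=z_1-z_2+Rl.\tag{4}$$

Suppose that $\varphi_i(z)\in[1,h]^2$. Then the difference (4) lies in $(-h,h)$ for $l=i$, exceeds $h$ for $l>i$, and is less than $-h$ for $l<i$. Consequently,

$$\sigma_l(z)\ge1\ \text{for all }l,\ \text{and }i\text{ is determined by }z.\tag{5}$$

If moreover $i\le mD$, then (4) shows that $z_1=\sigma_1(z)$ and $z_2=\sigma_0(z)$ are at most $(mh)^{O(1)}$.

Group the coordinates of $\mathbb R^n$ into $\lfloor n/2\rfloor$ pairs, with one left over if $n$ is odd. For

$$J=(i_1,\dots,i_{\lfloor n/2\rfloor})\in\{0,D,\dots,(\mu-1)D\}^{\lfloor n/2\rfloor},$$

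let $\Phi_J$ act by $\varphi_{i_l}$ on the $l$th pair and fix the leftover coordinate. It permutes each residue class of $\mathbb Z^n$ modulo $D$. Since $A\mathbb Z^n\supseteq D\mathbb Z^n$, the map $\Psi_J=A^{-1}\Phi_JA$ is an affine bijection of $\mathbb Z^n$. Define

$$P=\Big\{x:\ \Phi_J(Ax)\ge(1,\dots,1)\ \text{for all }J,\quad\sum_{l=1}^n(Ax)_l\le b\Big\}.$$

This system has at most $n\mu+1\le m$ distinct inequalities. It defines a bounded set, because $J=0$ gives $Ax>0$.

By (5), we can choose an integer $b=(mh)^{O(1)}$ so that $P$ contains all the sets $\Psi_J^{-1}(X_j)$. Again by (5), these sets are pairwise disjoint. All coefficients of the system are at most $(mh)^{O(1)}$, which is at most $\alpha$ if $\gamma$ is small and $c$ is large.

We have $X_j\subseteq\Psi_J(M(P))\subseteq K(A)$. Hence $\Psi_J^{-1}(X_j)$ is a face of $M(P)$. It consists of at least $2t+2$ collinear points, so it is the set of integer points of an edge of the integer hull. The number of these edges is

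$$\mu^{\lfloor n/2\rfloor}N=\Omega\big(m^{\lfloor n/2\rfloor}L^{n-1}/\log(t+2)\big).$$

Each of them is a cap. Lemma 5 applies to $f_0\equiv1$ and the functions that vanish on exactly one of these caps, and gives the first term of (1).

For the second term, take the simplex $x\ge0$, $\sum x_i\le\alpha$. The inequalities $x_1\le(2t+1)j$, $0\le j<\alpha/(2t+1)$, define at least $\sqrt\alpha$ functions that differ pairwise at more than $2t$ points. With its random choices fixed, an algorithm asking $s$ questions succeeds on at most $2^s$ of them. Hence $2^s\ge\frac23\sqrt\alpha$. Taking whichever polytope gives the larger bound, we obtain our main result.

**Theorem 1.** For every $n\ge2$ there is a constant $c$ such that the following holds for all integers $m\ge n+1$, $t\ge0$ and $\alpha\ge(m+t)^c$. Among the polytopes given by at most $m$ inequalities with integer coefficients bounded by $\alpha$:

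(a) there is one whose integer hull has $\Omega(m^{\lfloor n/2\rfloor}\log^{n-1}\alpha/\log(t+2))$ pairwise disjoint edges with at least $2t+2$ integer points each;

(b) there is one on which every $t$-decoding algorithm, even a randomized one with unrestricted output, needs $\Omega(m^{\lfloor n/2\rfloor}\log^{n-1}\alpha/\log(t+2)+\log\alpha)$ questions.

## 5. THE ALGORITHM

By (A), $|M(P)|\le\alpha^{O(1)}$. If $t$ exceeds this bound, the empty set is a $t$-net and no questions are needed. We therefore assume that $\log(t+2)=O(L)$. In Lemmas 6–8, $n\ge2$.

We begin with small nets. A *$q$-progression* is a set $\{x+jv:0\le j\le q\}$ with $x,v\in\mathbb Z^n$ and $v\ne0$. For $q\ge1$, a cap with more than $q^n$ points contains two points congruent modulo $q$, and hence contains a $q$-progression.

**Lemma 6.** Let $\Delta$ be an $n$-dimensional simplex with short vertices, and let $0\le u\le t$. Then $\Delta$ has a $u$-net of size $O(L^{n-1}/\log(u+2))$. There is also a set $Y\subseteq M(\Delta)$ of size $O(u^2L^{n-1})$ that contains every cap of $\Delta$ with at most $u$ points.

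*Proof.* Write $\Delta=\{s_0,\dots,s_n\ge0\}$, where the $s_i$ are affine functions with short integer coefficients. Put $H_i=\max_\Delta s_i$, so that $\sum s_i/H_i=1$. The sets

$$R_i=\{x\in M(\Delta):s_i(x)\ge H_i/(2n+2)\}$$

cover $M(\Delta)$. A cap can be written as $\sum_{i=1}^nc_is_i\le c_0$. We say that it has *type* $\tau\in\{\pm1\}^n$ if $\tau_ic_i\ge0$ for all $i$. We describe the construction for $R_0$ and one type. The final sets are the unions over all $R_i$ and all types.

*Cells.* Put $\varepsilon=1/(2n(n+1))$. For $1\le i\le n$ let $\operatorname{ind}_i(x)=\lfloor\log_{1+\varepsilon}s_i(x)\rfloor$, with the value $-1$ if $s_i(x)=0$. A *cell* is a nonempty set consisting of all points of $R_0$ with a given index vector. The index vectors lie in a box of side $O(L)$.

If $x,y$ lie in one cell, then $|s_i(y)-s_i(x)|\le\varepsilon s_i(x)$ for $i\ge1$, and therefore $|s_0(y)-s_0(x)|\le\varepsilon H_0$. Thus

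$$|s_i(y)-s_i(x)|\le s_i(x)/n\qquad(0\le i\le n).\tag{6}$$

In a cell of affine dimension $d$, choose a simplex $x,y_1,\dots,y_d$ of largest volume. Call the $2^d$ points $x+\sum\pm(y_l-x)$ the *frame* of the cell. By (6), the frame lies in $M(\Delta)$. By maximality and Cramer's rule, its convex hull contains the cell. So every cap that meets a cell meets its frame.

A cell $Z'$ *precedes* $Z$ if $\tau_i\operatorname{ind}_i(Z')<\tau_i\operatorname{ind}_i(Z)$ for all $i\ge1$. A cap of type $\tau$ that meets $Z$ contains every cell preceding $Z$. Call a cell *minimal* if no cell precedes it. The index vectors are covered by $O(L^{n-1})$ lines parallel to $\tau$, and each line carries at most one minimal cell.

*The set $Y$.* Let a cap $C$ of type $\tau$ with $|C|\le u$ contain $x\in R_0$. The cell of $x$ is then among the first $u$ cells on its line. For each $y$ in this cell, (6) gives $2x-y\in M(\Delta)$, and one of $y$ and $2x-y$ lies in $C$. So the cell has at most $2u$ points. Let $Y$ be the union of the cells with these two properties.

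*The net.* Put $q=\lfloor u^{1/n}\rfloor$. Let $r=\lfloor\log q\rfloor$ if $q$ exceeds a large constant, and $r=1$ otherwise. For each $i\ge1$, choose a residue $w_i$ modulo $r$ such that at most a fraction $1/r$ of the minimal cells satisfy

$$\operatorname{ind}_i\equiv w_i\pmod r.\tag{7}$$

Put the frames of these minimal cells into the net.

For the same $i$, consider the nonminimal cells satisfying (7). Their index vectors are covered by $O(L/r)\cdot O(L^{n-2})$ lines parallel to the vector obtained from $\tau$ by setting its $i$th coordinate to zero. On each line take the first such cell, and put into the net one point of a cell that precedes it. That cell also precedes all later cells on the line.

The net has $O(L^{n-1}/r)$ points. It meets every cap of type $\tau$ that contains a point of $R_0$ satisfying (7) for some $i$. If $r=1$, the union of the nets therefore meets every nonempty cap.

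Let $r>1$, and let $|C|>u$. Then $C$ contains a progression $x_j=x_0+jv$, $0\le j\le q$. Orient it so that the linear function defining $C$ does not decrease along $v$. Then shift it backwards until $x_0-v\notin\Delta$; it stays in $C$. For some $i$ we now have

$$0\le s_i(x_0)<\delta:=s_i(x_1)-s_i(x_0)\le H_i/q.$$

Renumber so that $s_0(x_0)\ge H_0/(n+1)$. Then $i\ne0$, and $x_j\in R_0$ for $j\le q/2$.

We have $j\delta\le s_i(x_j)<(j+1)\delta$. Hence, for $j\ge1/\varepsilon$, the index $\operatorname{ind}_i(x_j)$ grows by $0$ or $1$ at each step. Between $j=1/\varepsilon$ and $j=\lfloor q/2\rfloor$ it grows by $\log_{1+\varepsilon}q-O(1)\ge r$. So some $x_j\in C\cap R_0$ satisfies (7), and the net meets $C$. ∎

**Lemma 7.** The polytope $P$ has a $t$-net of size $O(m^{\lfloor n/2\rfloor}L^{n-1}/\log(t+2))$, which can be found in time polynomial in $m$ and $L$.

*Proof.* We may assume that $P$ is nonempty. Replacing each inequality $ax\le b$ by $2ax\le2b+1$ preserves $M(P)$ and makes $P$ full-dimensional. Triangulate it into $G=O(m^{\lfloor n/2\rfloor})$ simplexes.

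Put $q=\lfloor t^{1/n}\rfloor$ and $u=\lfloor q^{1/3}\rfloor$. Let $S$ and $Y$ be the unions of the nets and of the sets given by Lemma 6. If $t\ge Gu$, then $S$ is already a $t$-net.

Otherwise, choose greedily a maximal family of pairwise disjoint $q$-progressions in $Y$, and add their endpoints to $S$. This adds at most $2|Y|/q=O(GL^{n-1}q^{-1/3})$ points. Let $C$ be a cap with more than $t$ points that misses the nets of all the simplexes. It has at most $u$ points in each simplex, so $C\subseteq Y$. It contains a $q$-progression, which meets a member of the family. Hence $C$ contains an endpoint of that member.

There are $O(GL^n)$ possible cells, and each is the set of integer points of a polytope. The simplex defining a frame can be chosen among the vertices of the integer hull of its cell. So (E) gives the nets of the simplexes in polynomial time. The set $Y$ is needed only if $t<Gu\le G\sqrt t$. It then has polynomial size and can be listed by integer programming. ∎

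In [1], a hypothesis is tested at all vertices of two integer hulls. The next lemma shows that a bounded number of points suffices, up to a problem of lower dimension, if both sides of the hypothesis are wide. Put $W=400\omega$.

**Lemma 8.** Let $g$ be a rational affine function taking both signs on $P$. Suppose that $P\cap\{g\ge0\}$ and $P\cap\{g\le0\}$ both have lattice width at least $W$. Then one can find in polynomial time a set $T\subseteq M(P)$ of size $O(1)$ and at most $W$ hyperplanes with short integer coefficients that have the following property. Every $f\in F(P)$ that agrees on $T$ with the indicator of $\{g>0\}$ agrees with it at all points of $M(P)$ outside these hyperplanes.

*Proof.* Put $S_\lambda=P\cap\{|g|\le\lambda\}$. A homothety centred at a zero of $g$ in $P$ shows that $w(S_{2\lambda})\le2w(S_\lambda)$. Also, $w(S_\lambda)$ tends to $0$ with $\lambda$ and is at least $W$ for large $\lambda$. So among polynomially many powers of two there is a $\lambda$ with $W/2\le w(S_\lambda)<W$. Scale $g$ so that $\lambda=1$, and write $S=S_1$. Since $S$ contains neither side of $P$, it has points $y^\pm$ with $g(y^\pm)=\pm1$.

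Put $\varepsilon=1/200$, and measure distances in the norm with unit ball $S-S$. For each $y\in S$, the set $y+\varepsilon(S-y)\subseteq S$ contains an integer point by (C). Let $T$ be a maximal subset of $S\cap\mathbb Z^n$ with pairwise distances greater than $\varepsilon$. Comparing volumes gives $|T|=O(1)$, so $T$ can be found greedily by (E). Every point of $S$ is within $2\varepsilon$ of $T$. An affine function bounded by $1$ in absolute value on $S$ changes by at most $4\varepsilon$ over this distance.

Let $f$ be the indicator of $\{\phi>0\}$ for an affine function $\phi$, and suppose that it agrees on $T$ with the indicator of $\{g>0\}$. The set $T$ has a point near $y^+$, so $\phi\not\equiv0$. Normalize $\max_S|\phi|=1$. For $y\in S$, comparison with a nearest point of $T$ gives

$$g(y)\ge5\varepsilon\ \Rightarrow\ \phi(y)>-4\varepsilon,\qquad g(y)\le-5\varepsilon\ \Rightarrow\ \phi(y)\le4\varepsilon.$$

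If $g(y)=0$, move $y$ a fraction $5\varepsilon$ of the way towards $y^+$ or $y^-$. This shows that $|\phi(y)|\le14\varepsilon$.

Put $\beta=(\phi(y^+)-\phi(y^-))/2$ and $\psi=\phi-\beta g$. The function $\psi$ is constant on the segment $[y^-,y^+]$, so $|\psi|\le14\varepsilon$ there. For any $v\in S$, choose $y$ on this segment with $g(y)=-g(v)$. Then

$$|\psi(v)|=\left|2\phi\big((v+y)/2\big)-\psi(y)\right|\le42\varepsilon<1/4.$$

Hence $|\beta|\ge3/4$, and $\phi(y^+)>-4\varepsilon$ forces $\beta>0$. So $\phi>0$ on $P\cap\{g=1\}$ and $\phi<0$ on $P\cap\{g=-1\}$. If $x\in P$ and $g(x)>1$, the segment from $y^-$ to $x$ crosses $\{g=1\}$, whence $\phi(x)>0$. Likewise, $g(x)<-1$ implies $\phi(x)<0$.

Finally, $w(S)<W$, so the integer points of $S$ lie in at most $W$ hyperplanes $\ell x=j$, where $\ell$ attains $w(S)$. The set $T$ spans $\mathbb R^n$ affinely, since an affine function vanishing on $T$ is at most $4\varepsilon$ times its own maximum modulus on $S$. The values of $\ell$ on differences of points of $T$ are bounded by $W$. By Cramer's rule, $\ell$ is short. ∎

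We now describe the algorithm. It collects answers until

$$\text{any two threshold functions consistent with them differ at no more than }t\text{ points}.\tag{8}$$

It then outputs a consistent threshold inequality, found by linear programming.

We use induction on $n$. For $n=1$, binary search achieves (8) with $t=0$ in $O(L)$ questions. For $n\ge2$, the integer points of a hyperplane with short integer coefficients, if there are any, are parametrized by $\mathbb Z^{n-1}$ with short coefficients. So the algorithm for dimension $n-1$ can be run in such a hyperplane. Put $t'=\lfloor t/4\rfloor$.

**Step 1.** Do the following for $\nu=0$ and for $\nu=1$. Ask about all points of a $t'$-net of $P$. If the value $\nu$ does not occur, then (8) holds; stop. Otherwise put $X=\{x_0\}$, where $f(x_0)=\nu$, and repeat the following while $w(X)<W$.

Choose a short nonzero integer vector $\ell$ that varies by less than $W$ on $X$. If $X$ is not full-dimensional, choose $\ell$ constant on $X$. Ask about $t'$-nets of the polytopes

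$$P\cap\{\ell(x-x_0)\ge W\},\qquad P\cap\{\ell(x-x_0)\le-W\}.$$

If the value $\nu$ occurs there, add one point with this value to $X$. If not, every consistent function takes the value $\nu$ at no more than $2t'$ points outside the hyperplanes $\ell(x-x_0)=j$, $|j|<W$. In that case go to Step 3 with these hyperplanes.

After at most $n$ repetitions, $X$ is full-dimensional. From then on, $\ell$ is determined by its values on $n$ fixed independent differences of points of $X$. There are at most $(2W)^n$ possibilities, and none is used twice. Thus Step 1 uses $O(1)$ nets.

**Step 2.** The known zeros and the known ones now both have lattice width at least $W$. Let $Z\subseteq[-1,1]^{n+1}$ be the set of coefficient vectors of affine functions that are nonnegative at the known ones and nonpositive at the known zeros.

By (A), $Z$ always contains a ball of radius $\alpha^{-O(1)}$. To see this, add $1/2$ to the right-hand side of a short integer inequality for $f$, and rescale. Let $g$ be the function given by the centroid of $Z$. It separates the known zeros from the known ones strictly, so Lemma 8 applies.

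Ask about the points of $T$. If all answers agree with the indicator of $\{g>0\}$, go to Step 3 with the hyperplanes of Lemma 8. Otherwise repeat Step 2. By (D), each repetition multiplies the volume of $Z$ by at most $1-1/e$. Thus Step 2 asks $O(L)$ questions in all.

**Step 3.** Run the algorithm for dimension $n-1$, with no errors allowed, in each of the $O(1)$ hyperplanes.

After Step 3, any two consistent functions agree in the hyperplanes and differ at no more than $4t'\le t$ points outside them. So (8) holds. By induction, Step 3 asks $O(m^{\lfloor(n-1)/2\rfloor}L^{n-2}+L)$ questions, which is within (1) because $\log(t+2)=O(L)$. Every step takes polynomial time by (E) and Lemmas 7 and 8. This establishes the matching upper bound.

**Theorem 2.** For every fixed $n\ge2$ there is a deterministic $t$-decoding algorithm that outputs a threshold inequality, runs in time polynomial in $m$ and $\log\alpha$, and asks $O(m^{\lfloor n/2\rfloor}\log^{n-1}\alpha/\log(t+2)+\log\alpha)$ questions, for all $m$, $\alpha\ge2$ and $t\ge0$.

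Disjoint edges of the integer hull give disjoint caps. So Theorem 1(a) and Lemma 7 also match each other.

**Corollary.** In the range of Theorem 1, the following two quantities, maximized over $P$, are both $\Theta(m^{\lfloor n/2\rfloor}\log^{n-1}\alpha/\log(t+2))$: the least size of a $t$-net, and the greatest number of pairwise disjoint edges of the integer hull with more than $t$ integer points each.

## 6. FUNCTIONS OF $k$-VALUED LOGIC

Let $n\ge3$ and $P=[0,k-1]^n$, where $k\ge(t+2)^c$ for a large constant $c$.

For the upper bound, replace Step 1 by asking about all points in the $2^n$ corner cubes of side $W$. These include the vertices of the inner cube $[W,k-1-W]^n$.

If $f$ is constant on these vertices, then all consistent functions agree on the inner cube. The remaining points lie in $2nW$ coordinate hyperplanes, and we go to Step 3. Otherwise $f=1$ on the corner cube where its linear form is largest, and $f=0$ on the opposite one. Both have lattice width $W$, and we go to Step 2.

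In either case, all consistent functions agree outside $N=O(1)$ hyperplanes. In Step 3, allow $\lfloor t/N\rfloor$ errors in each of them. Theorem 2 in dimension $n-1$, with $m=2n$ and $\alpha=k^{O(1)}$, bounds the number of questions by $O(\log^{n-2}k/\log(t+2)+\log k)$.

For the lower bound, translate the domain to $\{1,\dots,k\}^n$. Take the pattern of Lemma 4 with $d=n-1$, $q=2t+2$ and $h=\lfloor k^\gamma\rfloor$. Since $\mathbb Z^d/A\mathbb Z^d$ is cyclic of order $D=|\det A|$, there are integers $1\le a_i\le D$ such that

$$A\mathbb Z^d=\Big\{z\in\mathbb Z^d:\sum_{i=1}^da_iz_i\equiv0\pmod D\Big\}.$$

Put $\ell(z)=\sum_{i\le d}a_iz_i+Dz_n$ and $b=D(dh+1)$. For small $\gamma$ we have $b\le k$. The map $z\mapsto A^{-1}(z_1,\dots,z_d)$ sends the points of the domain with $\ell(z)=b$ injectively into $K(A)$, and its image contains every $X_j$. Thus the preimage of $X_j$ is a face of this section, cut out by some inequality $\ell_j(z)\le b_j$.

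Let $f_0$ vanish exactly where $\ell(z)<b$. Let $f_j$ vanish exactly where

$$\ell(z)+\eta\,(\ell_j(z)-b_j)\le b,$$

with $\eta>0$ sufficiently small. Then $f_j$ differs from $f_0$ exactly on the preimage of $X_j$. Lemma 5 gives $\Omega(\log^{n-2}k/\log(t+2))$ questions. The bound $\Omega(\log k)$ follows by counting, as in Section 4. We arrive at the last result.

**Theorem 3.** For every $n\ge3$ there is a constant $c$ such that, for $t\ge0$ and $k\ge(t+2)^c$, the number of questions needed for $t$-decoding of threshold functions on $\{0,\dots,k-1\}^n$ is

$$\Theta\left(\frac{\log^{n-2}k}{\log(t+2)}+\log k\right).$$

The lower bound holds for randomized algorithms. The upper bound is attained deterministically in time polynomial in $\log k$.
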